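# The Price of Forgetting the Penalty Parameter in Trust-Region Algorithms for Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a trust-region SQP algorithm can forget a penalty parameter, filter or funnel that an earlier difficulty has made restrictive. The algorithms considered take composite steps, with optional second-order corrections, and act as ordinary trust-region methods along runs of feasible iterates.

For deterministic algorithms the answer is no, whatever the acceptance test. Suppose that such an algorithm converges globally and shrinks its radius by bounded factors. Then, for each $J$, there are problems with bounds $O(N)$ on which it needs more than $J$ evaluations at one fixed mild bend, even after $N$ uneventful iterations. Moreover, every well-defined algorithm with finite memory fails on a smooth reparametrization of a convex quadratic program in two variables.

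Randomness changes the answer. We give an algorithm that keeps only the current iterate and draws its penalty parameter at random. Assume a bounded objective, bounded derivatives and uniformly independent constraint gradients. Then the first order residual tends to zero almost surely, and exceeds $\varepsilon$ in only $O(\varepsilon^{-2})$ iterations in expectation. The local rate is quadratic under the usual hypotheses. The constant in the bound is exponential in the range of the objective. With exact Hessians and standard radius rules, we prove that this is unavoidable for every test on function values that accepts accurately predicted feasible steps and forgets in bounded time.

**Key Words:** Constrained Optimization, Global Convergence, Penalty Parameter, Trust Region, Filter, Randomization, Lower Bounds.

**AMS subject classifications.** 65K05, 90C30, 90C55.

## 1. Introduction.

We consider the problem

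$$(\mathrm{EQ})\qquad \text{minimize } f(x)\quad\text{subject to } h(x)=0,$$

where $f:\Re^n\to\Re$ and $h:\Re^n\to\Re^m$ are twice continuously differentiable and $m<n$. The $n\times m$ matrix $\nabla h$ has full column rank in the region of interest. We write $\nabla h=YR$, where $R$ is triangular and $[\,Y\ \ Z\,]$ is orthogonal.

The Lagrangian is $l=f+\lambda^Th$, and $\lambda=-R^{-1}Y^T\nabla f$ is the least-squares multiplier. The *exact Hessian* means $\nabla_x^2l$ evaluated with this multiplier. Norms are 2-norms, and a subscript $k$ denotes evaluation at $x_k$.

A point is stationary when the residual

$$\chi(x)=\min\{1,\ \|h(x)\|+\|Z(x)^T\nabla f(x)\|\}$$

vanishes. It satisfies the second order sufficiency condition if, in addition, $Z^T\nabla_x^2l\,Z$ is positive definite.

The SQP step minimizes the model

$$m_k(s)=\nabla f_k^Ts+\tfrac12s^TB_ks$$

subject to $h_k+\nabla h_k^Ts=0$. With the exact Hessian as $B_k$, it converges q-quadratically near a point that satisfies the sufficiency condition, provided the second derivatives are Lipschitz continuous. See Goodman (1985)[11].

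Far from a solution the steps must be tested. Without constraints, it is enough to compare two values of $f$. With constraints, the standard tests consult a record of the past, and one difficult region can make that record restrictive for the rest of the run. This paper studies whether the record can be erased, and at what cost.

## 2. Trust-Region Globalization.

The usual record is a nondecreasing penalty parameter. Because large values slow the iteration, many authors have tried to let it fall. Powell (1978)[18] averaged the old weights with the current multipliers, and Chamberlain (1979)[2] showed that the resulting method can cycle. Gill, Murray and Saunders (2002)[9] permit finitely many decreases. Gomes, Maciel and Martínez (1999)[10] permit summable relative departures from the most restrictive earlier value. Curtis and Nocedal (2008)[3] use an interval of values whose ends never decrease.

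El-Alem (1995)[6] proved global convergence for a non-monotonic scheme built on the last few penalty parameters. The minimum of these values is nondecreasing, however, so a large value that persists through the whole window is kept forever.

Filters (Fletcher and Leyffer (2002)[8]) and funnels (Gould and Toint (2010)[12], Kiessling, Leyffer and Vanaret (2024)[14]) replace the penalty parameter by another permanent record. Facchinei et al. (2021)[7] use a penalty function only in the analysis, and their diminishing step sizes keep track of time.

We show that this permanence is necessary for deterministic algorithms, and we determine what randomization can do about it. The results concern the composite-step algorithms of Section 3.

1. Consider a globally convergent deterministic algorithm that treats feasible steps in the ordinary way and shrinks its radius by bounded factors. It must remember a disturbance of size $O(N)$ for at least $N$ iterations (Theorem 5.5). Its acceptance test and its storage are arbitrary. In particular, letting the penalty parameter decay geometrically is unsound.
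2. If such an algorithm is well defined and remembers only a bounded number of iterations and of bits, then it fails on a problem whose only stationary point is a nondegenerate global minimizer (Theorem 5.6). No bound on the shrinking factors is needed here.
3. Under the assumptions of Section 4, a random penalty parameter makes memory unnecessary (Theorems 6.4 and 7.1).
4. The price is an expected running time that is exponential in the range of $f$. For tests on function values with standard radius rules, and under the hypotheses of Theorem 6.5, this price cannot be avoided. One remembered number makes the time linear.

Chamberlain's examples concern one rule, whereas the first, second and fourth results concern whole classes of rules. The order $\varepsilon^{-2}$ in the third result is known for methods with a monotone penalty parameter. See Curtis, O'Neill and Robinson (2024)[4], and Dimou and O'Neill (2026)[5] for sharper orders. What is new here is that it is attained with no memory. Our examples use the familiar device of defining a function only after seeing where the algorithm evaluates it.

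Section 3 describes the algorithms and Section 4 the assumptions. Section 5 treats deterministic algorithms. Section 6 contains the global analysis of the random scheme and the lower bound. Section 7 gives the local analysis, and Section 8 concludes.

## 3. The Trust-Region Algorithms.

We first describe the class covered by the negative results, and then the randomized algorithm. The largest radius is taken to be $1$, which only fixes the unit of length.

### 3.1. Computing the Trial Steps.

The steps are those of Byrd, Schnabel and Shultz (1987)[1] and El-Alem [6]. Fix $\tau\in(0,1]$.

**Scheme 3.1 One trial at $x_k$ with radius $\Delta\in(0,1]$**

- Solve $R_k^Tu=-h_k$. Set $\alpha=\min\{1,\tau\Delta/\|u\|\}$, with $\alpha=1$ if $u=0$, and set $s^n=\alpha Y_ku$.
- Let $v$ minimize $m_k(s^n+Z_kv)$ subject to $\|v\|\le\Delta^t$.
- Set $s=s^n+Z_kv$ and evaluate the functions at $y=x_k+s$.
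- Optionally, and repeatedly, replace $y$ by $y-Y_kR_k^{-T}h(y)$ and evaluate again. The total length of these *corrections* may not exceed $\Delta$.
- Accept the last $y$ as $x_{k+1}$, or reject it and try a smaller radius.

Either $\Delta^t=\Delta$, or $\tau<1$ and $\Delta^t=(\Delta^2-\|s^n\|^2)^{1/2}$. For $m=1$ the second choice gives the step of Omojokun (1989)[15]. In both cases $\Delta^t\ge\theta\Delta$ for a constant $\theta\in(0,1]$.

The matrix $B_k$ is either the exact Hessian or any symmetric matrix of norm at most $b$, where $b$ is a constant of the algorithm.

### 3.2. Testing the Step and Updating the Trust-Region Radius.

A *deterministic algorithm* is any rule that makes the choices in Scheme 3.1 from what it has seen. It sees the points, the radii, and the values and derivatives of all orders of $f$ and $h$ at the evaluated points. We require only the following.

**Condition A.** There are constants $N_0\ge0$, $\eta_2\in(0,1)$ and $a_3>1$ with this property. Suppose that $x_k$, its $N_0$ predecessors (as many as exist), and $x_k+s$ are all feasible, and that
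$$f_k-f(x_k+s)\ge-\eta_2m_k(s).$$
Then $x_k+s$ is accepted, and the next iteration starts with a radius of at least $\min\{1,a_3\|s\|\}$.

With the usual enlargement of the radius, the standard merit function, filter and funnel tests all have this property. So does the test in [6] based on Fletcher's exact penalty function.

An algorithm has *finite memory* if, for some $N$ and some finite set $Q$, its choices in iteration $k$ depend only on what it has seen in iterations $k-N,\dots,k$ and on a state $q_k\in Q$. The next state is determined in the same way.

Such an algorithm is *well defined* if, whatever its state, an iteration at a feasible non-stationary point with $N$ feasible predecessors ends after finitely many evaluations.

### 3.3. Choosing the Penalty Parameter.

Our randomized algorithm uses the merit function $\Phi(x;r)=f(x)+r\|h(x)\|$. For a trial that ends at $y$, define

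$$Npred=\alpha\|h_k\|,\qquad Tpred=m_k(s^n)-m_k(s),$$

$$Pred(r)=-m_k(s)+r\,Npred,\qquad Ared(r)=\Phi(x_k;r)-\Phi(y;r).$$

Let $\hat r=\max\{1,\,2m_k(s^n)/Npred\}$, with $\hat r=1$ if $h_k=0$. Then

$$Pred(r)\ge Tpred+\tfrac r2Npred\qquad\text{for all } r\ge\hat r. \tag{3.1}$$

We test the step at two values of $r$. Both reductions are affine in $r$, so a step that passes at two values passes at every value between them. Curtis and Nocedal [3] ask that a step pass at some point of an interval. We ask that it pass at all points of a random interval.

### 3.4. Statement of the Algorithm.

**Algorithm 3.2**

Given $x_0$ and $\eta\in(0,1)$, at each iteration $k$ do:

1. If $\chi_k=0$, stop.
2. Draw $U_k$ uniformly from $(0,1)$, independently of the past. Set $\Delta=1$ and
$$\rho_k=\chi_k^{-1/2}+\|h_k\|+\chi_k^2/U_k .$$
3. Perform Scheme 3.1 with $\Delta^t=\Delta$. Make one correction if $\alpha=1$ and its length is at most $\Delta$. Otherwise make none.
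4. Accept if $Ared(r)\ge\eta\,Pred(r)$ for both $r=\hat r$ and $r=\hat r+\rho_k$. Otherwise set $\Delta:=\min\{\Delta/2,\chi_k\}$ and return to step 3.

We take $B_k$ to be a function of $x_k$ alone, and all selections to be measurable. Thus $\{x_k\}$ is a Markov chain. Neither the penalty parameter, the radius nor the iteration count is carried forward.

## 4. The Global Assumptions.

1. All evaluated points lie in a fixed convex set $\Omega$, which may be $\Re^n$.
2. $\nabla h$ has full column rank on $\Omega$, and $\|R^{-1}\|\le b_0$ there.
3. $\nabla f$, $\nabla h$, $\nabla^2f$, all $\nabla^2h_i$, and the matrices $B_k$ are bounded in norm by $b_1$.
4. $f$ is bounded on $\Omega$.

These are the assumptions of [6], except that $h$ need not be bounded. In the examples of Section 5, $h$ is bounded on $\Omega$ as well.

We call an algorithm *globally convergent* if $\inf_k\chi_k=0$ whenever these assumptions hold.

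## 5. The Deterministic Analysis.

The idea is as follows. At a bend in the feasible curve, the algorithm must accept a slightly infeasible point. We then move the feasible curve far away, inside a thin strip that the algorithm has stepped over. While the algorithm restores feasibility, the objective rises. Afterwards we lead it, by feasible descent steps, to a copy of the situation in which it began.

Throughout this section $n=2$, $m=1$ and $x=(p,z)$. Lemmas 5.3 and 5.4 assume Condition A.

### 5.1. The Bend and the Slide.

Put
$$G=\max\{2,\,4b,\,b/(1-\eta_2)\},\qquad \kappa=\min\{\theta/100,\,\tau/2\}.$$
Let $\sigma(z)=(z+\arctan z)/2$. Then $\frac12<\sigma'\le1$, with $\sigma'=1$ only at $z=0$, and $|\sigma''|\le1$.

Fix a $C^\infty$ function $\psi$ that is zero for $p\le0$, positive for $p>0$ and constant for $p\ge1$, with $0\le\psi'\le\kappa$ and $|\psi''|\le1$. Put
$$t(p,z)=\sigma(z)+\psi(p).$$

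The *standard bend* is the pair $f=-Gp$, $h=t$. For $p\le0$ its feasible set is a straight line, along which $f$ is linear.

We say that a run *meets the bend after $N$ quiet iterations* if the following holds, up to a translation of $x$ and a constant added to $f$. The run goes from $(-N,0)$ to $(0,0)$ in $N$ iterations, each consisting of one trial with radius $1$. The data at these $N+1$ points are those of the standard bend.

The first lemma shows that, for a family of problems, the direction of travel does not depend on the choices of the algorithm.

**LEMMA 5.1.** *Let $f=-Gp+F(t)$ and $h=\varphi(t)$, where $F$ and $\varphi$ are smooth and $\varphi'>0$. Take $Z=(\sigma',-\psi')/\|\nabla t\|$. Then $Z^T\nabla f\le-0.99G$, and every trial has $v=\Delta^t$. Every point $y$ evaluated in a trial at $x$ satisfies*
$$\theta\Delta/2\le p(y)-p(x)\le2\Delta,\qquad |z(y)-z(x)|\le3\Delta .$$

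*Proof.* The $p$-component of $Y$ is at most $2\kappa$ in modulus, so that of $Z$ is at least $0.99$. This gives the first claim.

The least-squares multiplier satisfies $F'+\lambda\varphi'=G\psi'/\|\nabla t\|^2$. Since $Z^T\nabla t=0$, the exact Hessian satisfies
$$Z^TB=(F'+\lambda\varphi')Z^T\nabla^2t ,$$
which has norm at most $4\kappa G$. Thus $\|Z^TB\|\le G/4$ for every admissible $B$.

It follows that the derivative of $m_k(s^n+Zv)$ with respect to $v$ is at most $-0.99G+G/2<0$ for $|v|\le1$. Hence $v=\Delta^t$.

Finally, $y-x=\Delta^tZ+aY$ with $|a|\le2\Delta$, and the bounds follow. □

Next we show that corrections cannot restore feasibility at the bend.

**LEMMA 5.2.** *On the standard bend, a trial at the origin evaluates points $(\Delta,z_j)$ with $-1\le z_j\le0$ and $0<t(\Delta,z_j)\le\kappa\Delta$. Here $z_j$, the coordinate after $j$ corrections, depends continuously on $\Delta$.*

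*Proof.* We have $z_0=0$ and $t_0=\psi(\Delta)\in(0,\kappa\Delta]$. A correction gives $z_{j+1}=z_j-t_j$. Therefore
$$t_{j+1}=t_j-\int_{z_{j+1}}^{z_j}\sigma'\in(0,t_j).$$
The bound on $z_j$ is the limit on the total length of the corrections. □

Fix an integer $d\ge3+18/\theta$, and put $t_1=\sigma(3-d)+\psi(1)<0$. Let $p_0,\delta\in(0,1)$ and $K>0$ be given. The *slide* is the pair

$$f=-Gp+KF_0(t),\qquad h=\varphi(t).$$

Here $F_0$ is a fixed smooth function that equals $0$ for $t\ge0$ and $1$ for $t\le t_1$. The smooth function $\varphi$ has $\varphi'>0$ and

$$\varphi(t)=t\quad(t\ge\delta),\qquad \varphi(\sigma(z)+\psi(1))=\tfrac\delta6(z+d)\quad(z\le3-d).$$

Such a function exists because $\varphi(t_1)=\delta/2<\delta$.

The slide coincides with the standard bend where $t>\delta$. For $p\ge1$, its feasible set is the line $z=-d$, on which $f=K-Gp$.

The next lemma shows that the algorithm reaches this line within a distance that does not depend on $K$, unless it stalls.

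**LEMMA 5.3.** *There is an integer $P$, independent of $K$, with the following property. Suppose that an iterate is $(1,-d)$, or is one of the points of Lemma 5.2 with $\Delta\ge p_0$. Suppose that from then on the algorithm sees the data of the slide. Then one of the following holds.*

*(a) All later evaluations lie in $D=[p_0,P]\times[-d,d]$.*

*(b) The first one outside $D$ is an* exit point *$(p_e,-d)$ with $P<p_e\le P+1$. It is proposed by a unit step from a feasible iterate with $N_0$ feasible predecessors. The earlier evaluations on the slide have $p\le p_e-1$.*

*Proof.* By Lemma 5.1, $p$ increases. All points evaluated from iterates with $p<1$ satisfy $p\le3$ and $|z|\le6p/\theta\le d-3$.

For $p\ge1$, the function $h$ depends only on $z$. Tangential components are horizontal, while normal components and corrections are vertical.

No evaluated point falls below $z=-d$. Indeed, from an iterate with $z>3-d$ the total vertical move is at most $2$, and for $z\le3-d$ the function $h$ is affine. Hence $h\ge0$ at all these points, and all vertical moves are downward.

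Let $\nu>0$ be the minimum of $h/(\partial h/\partial z)$ over $3-d\le z\le d$, for $p\ge1$. An accepted step either lands on $z=-d$ or lowers $z$ by at least $\min\{\tau,\nu\}\Delta$. It raises $p$ by at most $\Delta$. So all iterates up to the first one on the line have
$$p\le P_1=4+2d/\min\{\tau,\nu\}.$$
Later trial points stay on the line.

After $N_0$ more iterations, Condition A applies to every trial. The actual reduction is $G\Delta$, and the predicted reduction is at most $G\Delta+b\Delta/2$. By the choice of $G$, every trial is accepted, and the radius grows by at least the factor $a_3$ until it equals $1$. The steps of this phase that are shorter than $1$ have total length at most $a_3/(a_3-1)$.

Any integer $P\ge P_1+N_0+a_3/(a_3-1)+2$ therefore has the stated property. □

We now lead the algorithm from an exit point back to a bend. Let $v_L,v_{L-1},\dots,v_0$ be a path with unit edges $e_j=v_{j-1}-v_j$. It starts at the exit point and ends at the point $(-N,0)$ of a horizontal translate of the standard bend, where $f=GN$. Near $v_j$, for $j\ge1$, set

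$$f=\bar f_j-Ge_j^T(x-v_j),\qquad h=(e_j^\perp)^T(x-v_j), \tag{5.1}$$

where $e_j^\perp$ is $e_j$ rotated counterclockwise by a right angle, and $G(N+3j-1)<\bar f_j\le G(N+3j)$.

**LEMMA 5.4.** *Let $K=G(P+N+3L+2)$. In case (b) of Lemma 5.3, the algorithm accepts $v_L,\dots,v_0$ in turn. It then meets the bend after $N$ quiet iterations, and its first radius there is $1$.*

*Proof.* At $v_j$ we have $s^n=0$ and $\|B\|\le G/4$, so the step with radius $1$ is $e_j$. All the points involved are feasible.

The last iterate in $D$ has $f\ge K-GP\ge\bar f_L+2G$, and each edge lowers $f$ by at least $2G$. This exceeds the predicted reduction. By Condition A, each step is accepted and the radius stays equal to $1$.

From $v_0$ onward, the argument used for the line $z=-d$ in Lemma 5.3 applies. □

### 5.2. The Main Deterministic Results.

The first theorem places no restriction on what the algorithm stores.

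**THEOREM 5.5.** *Let a deterministic algorithm satisfy Condition A. Suppose that after a rejection its radius is at least $a_1\|s\|$, where $a_1\in(0,1)$ is fixed.*

*For every $J$ there is a constant $C$ with the following property. For every $N\ge1$ there are a $C^\infty$ problem, a starting point and a strip $\Omega\subset\Re^2$ such that $f$, $h$, their first and second derivatives, and $1/\|\nabla h\|$ are bounded by $CN$ on $\Omega$, and one of the following occurs.*

*(a) The run stays in $\Omega$, and $\|Z_k^T\nabla f_k\|\ge1$ at every iterate.*

*(b) While still in $\Omega$, the run meets the bend after $N$ quiet iterations. Its next $J$ evaluations return the data of the standard bend, and none of these points is accepted.*

*In particular, (b) occurs for every globally convergent algorithm of this kind.*

*Proof.* Take $p_0=a_1^J$. By Lemma 5.2 and compactness, there is a $\delta>0$, depending on $J$ but not on the history, such that the first $J$ evaluations at the bend have $p\ge p_0$ and $t>\delta$. Build the slide with these constants. Take $L=20d$, and take $K$ from Lemma 5.4.

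Any exit point can be joined to $(P+18d,0)$ by two straight legs of $10d$ unit edges each. The distance between the ends lies between $0.89L$ and $0.91L$, and the chord makes an angle of less than $7^\circ$ with the $p$-axis. Hence each edge raises $p$ by more than $1/2$. The path lies in $\Omega=\Re\times[-11d,11d]$.

We divide the $p$-axis into cells of length $\Lambda=P+18d+N$. In the coordinates of one cell, with a given exit point, we use

- the standard bend for $-N-\frac18\le p\le p_0/4$;
- the slide for $p_0/2\le p\le p_e-\frac12$;
- formula (5.1) for $|p-p(v_j)|\le\frac18$, $j=1,\dots,L$.

The path ends at the point $(-N,0)$ of the next cell. In the gaps, whose widths are at least $p_0/4$, we take convex combinations with smooth weights that depend only on $p$.

Each piece has $\partial h/\partial z$ bounded below by a positive constant on $\Omega$, so the same is true of $h$. Since $K=O(N)$, the stated bounds hold, whatever the exit points are.

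Start at the point $(1,-d)$ of one cell, and choose the exit points inductively. In each cell, run the algorithm on the data of the slide, and use the exit point that it produces. By Lemma 5.3, this choice does not alter any data already seen. By Lemma 5.4, the run then meets the next bend after $N$ quiet iterations.

The first $J$ evaluations there cannot distinguish the slide from the standard bend. If none of them is accepted, (b) holds. Otherwise Lemma 5.3 applies again. In any cell for which no exit point is produced, take $p_e=P+1$.

If (b) never occurs, the run either stays in one copy of $D$ or passes through infinitely many cells. In both cases (a) holds, by Lemma 5.1 and (5.1). □

As an example, consider the analogue of Powell's rule,
$$r_k=\max\{\hat r,\ (r_{k-1}+\hat r)/2\}.$$
Use exact Hessians, no corrections, the single test $Ared(r_k)\ge\frac12Pred(r_k)$, and halving and doubling of the radius.

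On the problems of the theorem with $J=1$, the bound (6.1) below shows that $r_k$ is at most a polynomial in $N$. Each quiet iteration halves $r_k-1$. For large $N$ we therefore have $r_k\le2$ at the bend, where the first trial gives $Ared\ge G-2\kappa\ge G/2$ and $Pred=G$. So (b) is impossible, and this algorithm is not globally convergent.

For finite memory we can keep the iterates bounded and make the problem as benign as possible.

**THEOREM 5.6.** *Let a well-defined deterministic algorithm with finite memory satisfy Condition A. Then there are a constant $c$, a starting point, and a $C^\infty$ diffeomorphism $\Psi$ of $\Re^2$ that is the identity outside a compact set, with the following property. On the problem*
$$\text{minimize } c+\|\Psi(x)\|^2\quad\text{subject to }\Psi_2(x)=0,$$
*all evaluated points lie in a bounded set, and $\|Z_k^T\nabla f_k\|\ge1$ at every iterate.*

The only stationary point of this problem is its global minimizer $\Psi^{-1}(0)$, which satisfies the second order sufficiency condition.

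*Proof.* Let $N\ge1$ be at least the length of the memory. After $N$ quiet iterations ending at the origin, the future of the run depends only on the state $q\in Q$ and on the problem.

For each $q$, the iteration at the standard bend makes finitely many evaluations. By Lemma 5.2, we can choose $p_0$ and $\delta$ so that all of them, for all $q$, have $p\ge p_0$ and $t>\delta$. Build the slide with these constants. Take $L=3d+P+N+6$, and take $K$ from Lemma 5.4.

For each $q$, continue the run on the slide. Do the same for the run that starts at $x_0=(1,-d)$. This produces finitely many exit points.

From each exit point, go up $2d+1$ unit edges, left $P+N+2$ edges, and down $d+1$ edges. The point reached lies on the $p$-axis, to the left of $(-N,0)$, at a distance in $[1,2)$ from it. Join it to $(-N,0)$ by two unit edges that pass below the axis.

These paths have $L$ edges. Apart from their common end, their vertices are distinct and lie outside both $D$ and $S=[-N,0]\times\{0\}$. Choose all the values $\bar f_j$ in (5.1) to be distinct.

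Consider any problem that equals the standard bend near $S$, the slide near $D$, and (5.1) near the vertices. By Lemmas 5.3 and 5.4, the run from $x_0$ either stays in $D$ from some time on, or returns to the origin infinitely often. In both cases it has the required properties.

It remains to find such a problem of the stated form. The sets $S$, $D$ and the vertices are finitely many disjoint compact convex pieces. Near each piece, the map $(f,h)$ is a smooth embedding into $\Re^2$.

The images of the pieces are disjoint. Indeed, only $D$ contains infeasible points, and its feasible points have $f\ge K-GP$. On $S$ we have $f\le GN$. The values at the vertices are distinct and lie strictly between these two bounds.

Choose $c$ below the minimum of $f-h^2$ over the pieces. Near each piece define
$$\Psi=\left(\pm\sqrt{f-c-h^2},\ h\right),$$
with the sign that preserves orientation. After enlarging the pieces slightly to smooth closed discs, we have orientation-preserving embeddings of disjoint discs with disjoint images.

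We now use the disc theorem: any two orientation-preserving smooth embeddings of a closed disc into a connected oriented surface without boundary differ by a compactly supported diffeomorphism of that surface. See Palais (1960)[16] and Hirsch (1976)[13], Chapter 8.

Apply it to one disc at a time, in the complement of the images already placed, which is connected. This extends $\Psi$ to the plane, and $f=c+\|\Psi\|^2$ and $h=\Psi_2$ near every piece. □

In particular, the algorithm of [6], with $a_3>1$, loses its global convergence if its penalty parameter is computed from the problem data of a fixed number of recent iterations alone.

## 6. Global Convergence Analysis of the Random Scheme.

In Sections 6.1 and 6.2 the Global Assumptions hold. The constants $c_i$ and $C$ depend only on $b_0$, $b_1$, $m$, $\tau$ and $\eta$.

### 6.1. Sufficient Decrease.

We have $\|s^n\|\le b_0Npred$ and $m_k(s^n)\le\frac32b_1\|s^n\|$. Hence

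$$\hat r\le r_\star:=\max\{1,\,3b_0b_1\}. \tag{6.1}$$

The algorithm does not know $r_\star$. We begin with the usual bound on the predicted decrease.

**LEMMA 6.1.** *Every trial satisfies $Tpred+\frac12Npred\ge c_1\chi_k\min\{\chi_k,\Delta\}$.*

*Proof.* Suppose first that $\|h_k\|\le\chi_k/(2+2b_0b_1)$. Then $g=Z_k^T(\nabla f_k+B_ks^n)$ has $\|g\|\ge\chi_k/2$. The claim follows from the Cauchy bound of Powell (1975)[17],
$$Tpred\ge\tfrac12\|g\|\min\{\Delta,\|g\|/b_1\}.$$
Otherwise, use $Npred\ge\min\{\|h_k\|,\tau\Delta/b_0\}$ and $\chi_k\le1$. □

The next lemma shows that a large penalty parameter does little harm to a corrected step.

**LEMMA 6.2.** *There is a $c_2\in(0,1]$ such that every trial with $\Delta\le c_2\chi_kU_k$ is accepted. Hence the accepted radius is at least $c_2\chi_kU_k/2$, and iteration $k$ makes at most $3+\log_2(1/(c_2U_k))$ trials.*

*Proof.* Let $r$ be either of the two test values.

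Suppose that $\alpha<1$. Then $Npred\ge\tau\Delta/b_0$ and
$$\|h(y)\|\le\|h_k\|-Npred+C\Delta^2 .$$
For small $c_2$, the last term is at most $(1-\eta)Npred/4$.

Suppose that $\alpha=1$. Then $\|h_k\|\le b_1$ and $\|h(x_k+s)\|\le C\Delta^2$. For small $c_2$ the correction $w$ is made, and $\|w\|\le C\Delta^2$. Since $h(x_k+s)+\nabla h_k^Tw=0$, we get $\|h(y)\|\le C\Delta^3$. Moreover, $\Delta\le\chi_kU_k$ gives $r\Delta\le r_\star+b_1+2$.

In both cases $|f(y)-f_k-m_k(s)|\le C\Delta^2$. Therefore
$$Pred(r)-Ared(r)\le C\Delta^2+(1-\eta)\tfrac r4Npred .$$
By (3.1) and Lemma 6.1,
$$Pred(r)\ge\tfrac12c_1\chi_k\Delta+\tfrac r4Npred .$$
So the test is passed if $c_2$ is small enough. The remaining claims follow from step 4. □

Put $V_k=\Phi(x_k;r_\star)$ and
$$\Gamma=\sup_\Omega f-\inf_\Omega f+\|h_0\| .$$
We call iteration $k$ *safe* if $\rho_k\ge r_\star$. Unsafe iterations may increase $V_k$, but they cannot make it unbounded.

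**LEMMA 6.3.** *At a safe iteration, $V_k-V_{k+1}\ge c_3\chi_k^2U_k$. All the values $V_k$ lie in a fixed interval of length $W\le C(1+\Gamma)$.*

*Proof.* At a safe iteration $r_\star\in[\hat r,\hat r+\rho_k]$, so $Ared(r_\star)\ge\eta Pred(r_\star)$. The first claim follows from (3.1) and Lemmas 6.1 and 6.2.

If $\|h_k\|\ge r_\star$, the iteration is safe and $V_{k+1}\le V_k$. Otherwise $\|h_{k+1}\|\le r_\star+3b_1$. By induction,
$$\inf_\Omega f\le V_k\le\sup_\Omega f+r_\star\max\{\|h_0\|,\,r_\star+3b_1\}.\qquad\square$$

### 6.2. The Main Global Result.

If the algorithm stops, we set all later residuals to zero.

**THEOREM 6.4.** *Under the Global Assumptions, Algorithm 3.2 satisfies*
$$\mathrm E\sum_{k\ge0}\chi_k^2\le e^{C(1+\Gamma)} .$$
*Hence $\chi_k\to0$ almost surely. For every $\varepsilon>0$, the expected total number of evaluations made in iterations with $\chi_k\ge\varepsilon$ is at most $e^{C(1+\Gamma)}\varepsilon^{-2}$.*

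*Proof.* Call an iteration *small* if $\chi_k\le r_\star^{-2}$, and *large* otherwise. Small iterations are safe, because $\rho_k\ge\chi_k^{-1/2}$.

Put $\omega=r_\star^{-5}$. Call a large iteration *lucky* if $\omega/2\le U_k\le\omega$. A lucky iteration has $\chi_k^2/U_k\ge r_\star$. It is therefore safe, and it lowers $V_k$ by at least $\gamma=c_3r_\star^{-9}/2$.

Let $M=\lfloor W/\gamma\rfloor+1$. No $M$ successive large iterations can all be lucky. Otherwise, since the small iterations between them also lower $V_k$, it would fall by more than $W$.

Whether iteration $k$ is large is known before $U_k$ is drawn. So the numbers drawn at the large iterations are independent and uniform. Let $n_L$ be the number of large iterations. Grouping them in blocks of $M$, we obtain
$$\Pr(n_L\ge jM)\le\left(1-(\omega/2)^M\right)^j,\qquad\text{and so}\qquad \mathrm E\,n_L\le M(2/\omega)^M .$$

The small iterations form at most $n_L+1$ consecutive stretches. On each of them $V_k$ falls by at most $W$. Hence
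$$c_3\sum_{k\text{ small}}\chi_k^2U_k\le(n_L+1)W .$$
Since $U_k$ is independent of $x_k$ and $\chi_k\le1$,
$$\mathrm E\sum_k\chi_k^2\le \mathrm E\,n_L+\frac{2W}{c_3}(\mathrm E\,n_L+1).$$
This proves the first bound, and the almost sure limit follows.

The expected number of iterations with $\chi_k\ge\varepsilon$ is at most $\varepsilon^{-2}\,\mathrm E\sum\chi_k^2$. By Lemma 6.2, each of them makes a bounded number of evaluations in conditional expectation. □

One remembered number removes the exponential. Replace $\rho_k$ by the largest $\hat r$ among the trials accepted so far, with $\rho_0=1$. The proof of Lemma 6.2 then applies with $U_k=1$, and step $k$ passes the test at $r=\rho_{k+1}\le r_\star$. So the quantity
$$(f_k-\inf\nolimits_\Omega f)/\rho_k+\|h_k\|$$
falls by at least a constant times $\chi_k^2$ at each iteration. This classical argument gives $\sum\chi_k^2\le C\Gamma$.

### 6.3. The Exponential Lower Bound.

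We now show that the gap between $\Gamma$ and $e^{\Gamma}$ is the cost of forgetting. Consider an algorithm built on Scheme 3.1 with the following properties. For the standard bend we take $G=2$.

**(i)** It uses exact Hessians. The first radius of the run is $1$. Each later iteration starts with the radius $\min\{1,a_3\Delta\}$, where $\Delta$ is the last accepted radius and $a_3\in(1,\infty]$ is fixed. When $\chi_k=1$, a rejection halves the radius. A trial makes a bounded number of corrections, decided by $\alpha$, $\Delta$ and the constraint values and correction lengths in that trial.

**(ii)** The acceptance test may be random and may use the whole history. It sees derivatives only at iterates.

**(iii)** It accepts $x_k+s$ whenever $\alpha=1$, $h(x_k+s)=0$ and $f(x_k+s)\le f_k+m_k(s)$.

**(iv)** It forgets in bounded time, in the following sense. There are $N$ and $J$ such that, whenever a run meets the bend after $N$ quiet iterations and the next $J$ trials return the values of the standard bend, one of them is accepted with conditional probability at least $3/4$.

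Property (iv) holds for every randomized test with finite memory that is almost surely well defined and is unaffected by translations of $x$ and $f$. Algorithm 3.2 with exact Hessians has all four properties. For (iv), note that $\rho_k\le5$ at the bend with probability $3/4$.

**THEOREM 6.5.** *For every algorithm satisfying (i)–(iv) there is a constant $C$ with the following property. For every $M\ge1$ there is a $C^\infty$ problem on $\Re^2$, with a feasible starting point, such that*

- *the first and second derivatives of $f$ and $h$ are bounded by $C$;*
- *$\|\nabla h\|\ge\frac12$ and $\sup f-\inf f\le CM$;*
- *the expected number of iterations before $\chi_k<1$ is at least $3^M$.*

*Proof.* We construct a chain of $M$ cells, along which the run performs a random walk that drifts uphill. The constraint will have the form $h=\sigma(z)+\zeta(p)$.

*Local data.* At a point $\bar x$ we may choose $\zeta$ and $\zeta'$ freely. Hence we may prescribe $h(\bar x)$ and any non-vertical unit vector $e$ orthogonal to $\nabla h(\bar x)$. Near $\bar x$ put
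$$f=\bar f-Ge^T(x-\bar x)-\mu\,(h(x)-h(\bar x)). \tag{6.2}$$
At $\bar x$ we then have $\lambda=\mu$, the exact Hessian is zero, and $\|Z^T\nabla f\|=G$. The step is $s=s^n+\Delta^te$. If $\alpha=1$, then
$$m_k(s)=-G\Delta^t+\mu h(\bar x). \tag{6.3}$$

*One cell.* Use the standard bend, with $\zeta=0$, near the points $(-N,0),\dots,(0,0)$. Let $y_1,\dots,y_J$ be the final points of the first $J$ trials at the standard bend. By (i) they do not depend on the history, and $p(y_j)=2^{1-j}$.

Give all the points evaluated in these trials their standard values. This fixes $\zeta(2^{1-j})=\psi(2^{1-j})$, but leaves $\zeta'$ free. By (ii), the derivatives at $y_j$ are not seen unless $y_j$ is accepted, so we may use (6.2) there.

At $y_{J+1}=(2^{-J},0)$, set $h=0$ and $f=-G2^{-J}$. By (iii), this point is accepted if the first $J$ trials are rejected.

For $j\le J$, Lemma 5.2 gives $0<h(y_j)\le\kappa2^{1-j}$. Since $\|\nabla h\|\ge\frac12$ and $2\kappa\le\tau$, the first step from $y_j$ has $\alpha=1$. We declare its endpoint feasible. By (6.3), taking $\mu$ large makes the model value there as large as we please. By (iii), the step is then accepted for any prescribed value of $f$.

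From a feasible point, with $\mu=0$, the algorithm steps in any prescribed non-vertical direction. The length of the step is its current radius, and the step is accepted if $f$ falls by at least $G$. The radius reaches $1$ after finitely many such steps.

*Joining the cells.* Cell $i$ is the translate of this configuration by $(i\Lambda,0)$, where $\Lambda=N+2$, with $f$ lowered by $iH$. Let $A_i=(i\Lambda-N,0)$ be its entrance. Choose finite paths of the kind just described, ending with unit edges,

- from $y_{J+1}$ in cell $i$ to $A_{i+1}$;
- from each $y_j$, $j\le J$, in cell $i\ge1$ to $A_{i-1}$;
- from each $y_j$, $j\le J$, in cell $0$ to $A_0$.

Use translates of the same paths in all cells. The direction of every edge except the last two is free, and the last two are then determined by the target. So a small perturbation ensures that no edge is vertical and that the $p$-coordinates of the new vertices are distinct modulo $\Lambda$, both from one another and from those of the points already used.

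Choose $H$ so large that $f$ can fall by at least $G$ along each edge of the forward path. Then choose the multipliers $\mu$ at $y_1,\dots,y_J$ so large that the same is possible on the other paths after their first edge. None of these choices depends on $M$.

*The functions.* Use cells $0,\dots,M-1$ and the point $A_M$. The prescribed points are separated by a distance independent of $M$, and so are their distinct $p$-coordinates. Hence $\zeta$ can be interpolated with bounded first and second derivatives.

For $f$, start from a smooth function that equals $-Hp/\Lambda$ over the range of these points and is constant beyond a unit distance from that range. Patch in the local data on small discs. The local data differ from this function by amounts bounded independently of $M$, so all the stated bounds hold.

*The walk.* Start at $A_0$. Let $X_j$ be the index of the entrance reached after $j$ bends, and let $T$ be the first $j$ with $X_j=M$. Until then, every iterate has $\chi_k=1$.

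By (iv), $X_j$ increases by one with conditional probability at most $1/4$. Otherwise it decreases by one, or stays at $0$. Thus $3^{X_j}$ does not increase in conditional expectation when $X_j\ge1$, and increases by at most $1/2$ when $X_j=0$.

It follows that $3^{X_j}-j/2$, stopped at $T$, is a supermartingale with bounded increments. If $\mathrm E\,T<\infty$, optional stopping gives $\mathrm E\,T\ge2(3^M-1)\ge3^M$. □

These problems satisfy the Global Assumptions with $\Omega=\Re^2$ and $\Gamma=O(M)$. On its own family of such problems, Algorithm 3.2 therefore needs $e^{\Theta(M)}$ iterations in expectation to reach $\chi_k<1$. The monotone version of Section 6.2 needs $O(M)$.

## 7. The Local Analysis.

Finally, we show that the random term does not disturb fast local convergence.

**THEOREM 7.1.** *Let the Global Assumptions hold, let the second derivatives of $f$ and $h$ be locally Lipschitz continuous, and let $B_k$ be the exact Hessian. Then the following holds almost surely for Algorithm 3.2. If $\{x_k\}$ has a limit point $x_\star$ that satisfies the second order sufficiency condition, then the first trial is accepted at all large $k$, and $x_k\to x_\star$ q-quadratically.*

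*Proof.* By Theorem 6.4,
$$\sum_k\Pr(U_k<\chi_k^2)=\mathrm E\sum_k\chi_k^2<\infty .$$
By the Borel–Cantelli lemma, almost surely $\chi_k^2/U_k\le1$ for all large $k$.

Take such a $k$ with $x_k$ close to $x_\star$. The first trial gives the full SQP step, and $\|s\|=O(\chi_k)$. The correction $w$ is made, with $\|w\|=O(\|s\|^2)$ and $\|h(y)\|=O(\|s\|^3)$. Also,
$$\nabla f_k^Tw=\lambda_k^Th(x_k+s)=\tfrac12\sum_i(\lambda_k)_i\,s^T\nabla^2h_i(x_k)s+O(\|s\|^3).$$
Hence $f(y)=f_k+m_k(s)+O(\|s\|^3)$.

Both test values of $r$ are $O(\chi_k^{-1/2})$. Therefore $Pred(r)-Ared(r)=O(\chi_k^{5/2})$, while $Pred(r)\ge c_1\chi_k^2$ by Lemma 6.1. So the trial is accepted.

By [11] and the bound on $w$, we have $\|x_{k+1}-x_\star\|=O(\|x_k-x_\star\|^2)$. Thus $x_{k+1}$ is closer still, and the argument repeats. □

## 8. Concluding Remarks.

The non-monotonic scheme of [6] never lowers the minimum of its recent penalty parameters. We have shown that some lasting record of this kind is necessary. Within the class of Section 3, a convergent deterministic algorithm cannot recover from every disturbance in a bounded number of iterations, whether its record is a penalty parameter, a filter or a funnel.

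A random penalty parameter dispenses with the record. It keeps almost sure convergence, the order $\varepsilon^{-2}$ and the quadratic local rate. The cost is exponential in the range of the objective, for this algorithm and for all those covered by Theorem 6.5.

The negative results are worst-case statements about composite trust-region steps. They do not cover line searches, separate restoration phases, or watchdog techniques that return to earlier iterates. Theorem 6.5 also requires deterministic radii and a test that sees only function values at trial points. We do not know whether random radii can remove the exponential cost.
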